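# A Short Proof of the No-Regret Theorem for Generalized Isotonic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Luss and Rosset (2014), which states that the cuts of generalized isotonic recursive partitioning never break a block of the optimal solution. The proof compares the cut with one superlevel set of that solution and adds two inequalities. It applies to every convex differentiable loss, including Huber's, and to every optimal solution, threshold and optimal cut. We also prove directly that the algorithm passes through isotonic models and ends at a global optimum, once ties between constant fits are broken suitably.

## 1 Introduction

In this paper, we simplify the analysis of recursive partitioning for isotonic regression. Consider observations indexed by $N=\{1,\ldots,n\}$, and write $i\preceq j$ when the covariates of $i$ precede those of $j$ in a given partial order. The generalized isotonic regression problem is

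$$\min\Big\{\sum_{i=1}^n f_i(\hat y_i)\;:\;\hat y_i\le \hat y_j \text{ whenever } i\preceq j\Big\},\tag{1}$$

where each $f_i:\mathbb R\to\mathbb R$ is convex and differentiable. Feasible vectors are called isotonic. We assume that the minimum is attained, but not that the minimizer is unique.

For squared error, Spouge et al. (2003) and Luss et al. (2012), building on Maxwell and Muckstadt (1985), solve (1) by repeatedly cutting a group of observations in two. Luss and Rosset (2014) extend the method to the losses above under the name generalized isotonic recursive partitioning (GIRP). Their main result is a *no-regret* theorem: a cut never separates two observations in the same block of the optimal solution. Painsky and Rosset (2016) treat nondifferentiable losses. Won and Jung (2024) observe that both of these analyses implicitly assume that each group has a unique best constant fit, which can fail for Huber's loss. They give a corrected algorithm and a new analysis. A closely related earlier result is the threshold theorem of Hochbaum and Queyranne (2003).

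Our contribution is a proof of the no-regret theorem by a single comparison. The gradient of the loss at the optimal solution is the cost vector of the cut problem plus a remainder. The algorithm's cut minimizes the cost, and a superlevel set of the solution maximizes the remainder. Adding these two facts shows that the gradient has nonpositive sum above the cut, whereas a broken block would make that sum positive. The proof has no case analysis and no induction, and it treats both sides of the cut at once. No outside result on isotonic regression is used in any of our proofs.

Section 2 describes blocks and the algorithm, states the theorems, and compares our argument with earlier ones. Section 3 concludes, and the theorems are proved in the Appendix. We begin with notation.

### 1.1 Definitions

A *group* is a nonempty subset of $N$. (Luss and Rosset also require that it have no holes, which we will not need.) For a vector $v$ and a set $A$, let $v(A)=\sum_{i\in A}v_i$. A *weight* $w_A$ of a group $A$ is a minimizer of $\sum_{i\in A}f_i$. Equivalently, it is a zero of the continuous nondecreasing function

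$$D_A(t)=\sum_{i\in A}f_i'(t).$$

A subset $U\subseteq A$ is an *upper set* of $A$ if $i\in U$, $j\in A$ and $i\preceq j$ imply $j\in U$. Its complement in $A$ is a *lower set*. A *cut* of a group $V$ is a pair $(V^-,V^+)$ in which $V^+$ is an upper set of $V$ and $V^-=V\setminus V^+$. The cut *breaks* a set $B$ if both of its sides meet $B$.

## 2 No-Regret Partitioning with Convex Loss Functions

Fix any optimal solution $\hat y^*$ of (1), and let

$$g_i=f_i'(\hat y_i^*).$$

Section 2.1 describes the blocks of $\hat y^*$ in terms of $g$, and Section 2.2 recalls the algorithm. Section 2.3 gives its properties, and Section 2.4 discusses other proofs.

### 2.1 Blocks of an optimal solution

A group $B$ on which $\hat y^*$ is constant is a *block* if

$$g(B)=0\quad\text{and}\quad g(U)>0\ \text{ for every upper set } U \text{ of } B \text{ other than } \emptyset \text{ and } B.\tag{2}$$

It is a *weak block* if the same holds with $g(U)\ge0$. When weights are unique, $D_A(t)$ has the sign of $t-w_A$. Condition (2) then says that $\hat y^*=w_B$ on $B$ and that $w_U<w_B$, and the weak version has $w_U\le w_B$.

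Luss and Rosset write the weak inequality in their definition of a block and use the strict one in their proof. Strictness is necessary if the theorem is to hold for every optimal cut, as an example in Section 2.3 shows. We treat both notions.

The following two facts show that blocks exist.

**(a)** *Every nonempty level set $B=\{i:\hat y^*_i=t\}$ is a weak block.* For small $\epsilon>0$, the vector $\hat y^*$ stays isotonic if it is raised by $\epsilon$ on an upper set $U$ of $B$, or lowered by $\epsilon$ on all of $B$. Neither change can reduce the loss, so $g(U)\ge0$ and $g(B)\le0$. Taking $U=B$ gives $g(B)=0$.

**(b)** *If $U\ne\emptyset,B$ is an upper set of a weak block $B$ and $g(U)=0$, then $U$ and $B\setminus U$ are weak blocks.* On both sets $g$ sums to zero. Every upper set of $U$ is an upper set of $B$. If $W$ is an upper set of $B\setminus U$, then $W\cup U$ is an upper set of $B$, so $g(W)=g(W\cup U)\ge0$.

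Starting from the level sets and applying (b) for as long as possible partitions $N$ into blocks.

### 2.2 The partitioning algorithm

Given a group $V$ and a threshold $b\in\mathbb R$, put $z_i=f_i'(b)$ for $i\in V$. A cut of $V$ is *optimal at $b$* if it minimizes $z(V^+)-z(V^-)$. GIRP takes $b=w_V$ and obtains such a cut as a $\pm1$ solution of a linear program. Since the objective equals $2z(V^+)-z(V)$, a cut is optimal exactly when

$$z(V^+)\le z(U)\quad\text{for every upper set } U \text{ of } V.\tag{3}$$

**Algorithm 1 (GIRP).**

1. Start with the single open group $N$ and any weight $w_N$.
2. Choose an open group $V$ and find a cut of $V$ that is optimal at $w_V$.
3. If one side of the cut is empty, close $V$. Otherwise replace $V$ by the open groups $V^-$ and $V^+$, and assign to each its weight nearest to $w_V$.
4. Return to Step 2 while an open group remains.

The model $M_k$ fits each observation to the weight of its group after $k$ splits. The order in which groups are chosen plays no role below.

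When weights are unique, this is the algorithm of Luss and Rosset. Otherwise some rule for choosing them is needed, since Won and Jung (2024) show that arbitrary choices can violate isotonicity. The idea of repairing GIRP through this choice is theirs.

### 2.3 Properties of the partitioning algorithm

The no-regret theorem of Luss and Rosset (their Theorem 1) is the case $b=w_V$ of the first assertion below. It does not depend on the rule for choosing weights.

**Theorem 1.** *Let $V$ be the disjoint union of blocks $B_1,\ldots,B_K$ of $\hat y^*$, and let $(V^-,V^+)$ be optimal at any threshold $b$. Then this cut breaks none of the blocks. If the $B_k$ are only weak blocks, then every nonempty piece $B_k\cap V^-$ or $B_k\cap V^+$ is again a weak block.*

The proof, given in the Appendix, takes $T=\{i\in V:\hat y_i^*>b\}$ and adds the inequalities

$$z(V^+)\le z(T)\qquad\text{and}\qquad (g-z)(V^+)\le(g-z)(T).\tag{4}$$

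A weak block can indeed be broken. Take the chain $1\prec2\prec3\prec4$ with $f_i(t)=(t-y_i)^2$ and $y=(-1,0,0,1)$. Then $\hat y^*=y$, $w_N=0$ and $z=(2,0,0,-2)$. The cut with $V^+=\{3,4\}$ is optimal, and it divides the weak block $\{2,3\}$ into the blocks $\{2\}$ and $\{3\}$. Proposition 3 below shows how to avoid even this when weights are unique.

Now fix a partition of $N$ into blocks. By repeated application of Theorem 1, every group $V$ formed by Algorithm 1 is a union of these blocks. Hence

$$D_V\big(\min_{i\in V}\hat y_i^*\big)\le g(V)=0\le D_V\big(\max_{i\in V}\hat y_i^*\big).$$

The weights of $V$ therefore form a nonempty closed interval, so the algorithm is well defined. It stops after at most $n-1$ splits. The next theorem contains the other two guarantees stated by Luss and Rosset.

**Theorem 2.** *Every model $M_k$ produced by Algorithm 1 is isotonic, and the last one solves (1).*

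### 2.4 Relations to other proofs

Luss and Rosset (2014) argue by contradiction. They select a lowest and a highest broken block, and distinguish cases according to the unbroken blocks adjacent to them along the cut. They then compare the weights of the two blocks with $w_V$, in a step that requires unique weights.

Won and Jung (2024) remove that requirement and also allow nondifferentiable losses. They solve the problem on one side of the cut, peel off level sets of that solution one at a time, and modify it to lie on the correct side of the threshold. After a parallel argument on the other side, they join the two solutions. This yields some optimal solution that is compatible with the cut, whereas Theorem 1 applies to each one.

The shortest earlier route that we know is the threshold theorem of Hochbaum and Queyranne (2003), which identifies the smallest optimal $V^+$ with a superlevel set of an optimal solution. It is proved by moving fits that lie on the wrong side of the threshold and reaching a contradiction, once for each side. To obtain Theorem 1 from it, one must still show that $\hat y^*$ restricts to an optimal solution on $V$, and then handle the other optimal cuts and solutions. The comparison (4) needs none of these steps, because it never has to determine on which side of the cut a block lies.

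Level sets are also central to the descriptions of the solutions of (1) by Jordan et al. (2019), who integrate over all thresholds, and by Chatterjee and Ghoshal (2026), who derive min-max formulas through total variation denoising.

The ingredients of our argument are classical. Fact (a) is the usual first-order condition for isotonic regression (Robertson et al. 1988). Certifying a level set by the optimal dual vector, here the gradient, is an idea from submodular minimization (Fujishige 1980; Bach 2013). Adding two optimality inequalities is a standard device in parametric optimization (Topkis 1978; Chambolle and Darbon 2009). What we add is the observation that these give the no-regret theorem directly. The threshold property, on which the proofs of Won and Jung and of Hochbaum and Queyranne center, then comes out of the equality case of (4).

**Proposition 3.** *Suppose that no group has two weights, as is the case for strictly convex losses. Let $V$ be a disjoint union of weak blocks $B_1,\ldots,B_K$. Then every cut of $V$ that is optimal at $b$ satisfies*

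$$\{i\in V:\hat y_i^*>b\}\subseteq V^+\subseteq\{i\in V:\hat y_i^*\ge b\},$$

*and the set on the left itself gives an optimal cut. In particular, the optimal cut with smallest $V^+$ breaks no weak block.*

**Proof.** By Theorem 1, $g(V^+)=0=g(T)$, so both inequalities in (4) are equalities. The first says that $T$ gives an optimal cut. The second says that $g_i=z_i$ on the symmetric difference $S$ of $T$ and $V^+$, because its two sides differ by $\sum_{i\in S}|g_i-z_i|$.

Each set $P=B_k\cap S$ equals $B_k\cap V^-$ or $B_k\cap V^+$, so $z(P)=g(P)=0$. If $P$ is nonempty, then both $b$ and the value of $\hat y^*$ on $B_k$ are weights of $P$, and so they coincide. Thus $T$ and $V^+$ differ only at points where $\hat y_i^*=b$. ∎

## 3 Conclusion

The no-regret property of GIRP follows from comparing a cut with one superlevel set of an optimal solution. Convexity enters this comparison only through the sign of $f_i'(\hat y_i^*)-f_i'(b)$. This explains why neither strict convexity nor the particular threshold $w_V$ is needed to keep blocks whole. The choice of weights matters only for keeping the intermediate models isotonic and for recognizing when to stop.

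## 4 Appendix

**Theorem 1:**

**Proof.** The set $T=\{i\in V:\hat y_i^*>b\}$ is an upper set of $V$, so $z(V^+)\le z(T)$ by (3). Since $f_i'$ is nondecreasing, $g_i-z_i=f_i'(\hat y_i^*)-f_i'(b)$ is nonnegative on $T$ and nonpositive on $V\setminus T$, so $(g-z)(V^+)\le(g-z)(T)$. Adding the two inequalities gives

$$\sum_{k=1}^K g(B_k\cap V^+)=g(V^+)\le g(T)=0,$$

where the last equality holds because $T$ is a union of some of the $B_k$. Each $B_k\cap V^+$ is an upper set of $B_k$, so every term on the left is nonnegative, and hence zero. For a block, (2) now forces $B_k\cap V^+$ to be $\emptyset$ or $B_k$. For a weak block that is broken, fact (b) shows that both pieces are weak blocks. ∎

**Theorem 2:**

**Proof.** We first prove isotonicity. Attach bounds $(a_N,c_N)=(-\infty,\infty)$ to the initial group. When $V$ is split, attach $(a_V,w_V)$ to $V^-$ and $(w_V,c_V)$ to $V^+$. We claim that every group $V$ formed by the algorithm satisfies $a_V\le w_V\le c_V$ and

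$$D_L(a_V)\le0\le D_U(c_V)\quad\text{for all lower sets } L \text{ and upper sets } U \text{ of } V,\tag{5}$$

where an inequality at an infinite bound is omitted. This is clear for $N$. Suppose it holds for a group $V$ that is split, and let $z_i=f_i'(w_V)$.

- Lower sets of $V^-$ are lower sets of $V$. If $U$ is an upper set of $V^-$, then $V^+\cup U$ is an upper set of $V$, and (3) gives $D_U(w_V)=z(U)\ge0$.
- Upper sets of $V^+$ are upper sets of $V$. If $L$ is a lower set of $V^+$, then $V^+\setminus L$ is an upper set of $V$, and (3) gives $D_L(w_V)=z(L)\le0$.

Thus (5) holds for each $G\in\{V^-,V^+\}$. Moreover $a_G\le w_V\le c_G$. If $w_G<a_G$, then $0=D_G(w_G)\le D_G(a_G)\le0$, so $a_G$ is a weight of $G$ nearer to $w_V$ than $w_G$ is. This is excluded by Step 3, and $w_G>c_G$ is excluded in the same way. The claim follows, and it shows that the interval between the bounds shrinks from parent to child.

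Now let $i\preceq j$ lie in different groups of $M_k$, and let $V$ be the group whose cut separated them. Since $V^+$ is an upper set, $i\in V^-$ and $j\in V^+$. By the claim, every later fit to $i$ is at most $w_V$ and every later fit to $j$ is at least $w_V$. Hence $M_k$ is isotonic.

For optimality, let $V$ be a closed group and let $z_i=f_i'(w_V)$. We have $z(\emptyset)=z(V)=0$, and one of these two sets is the upper side of an optimal cut. By (3), $z(U)\ge0$ for every upper set $U$ of $V$. On $V$, any isotonic vector $u$ is a constant plus a nonnegative combination of the indicators of its superlevel sets, which are upper sets. Therefore $\sum_{i\in V}z_i(u_i-w_V)\ge0$, and convexity gives

$$\sum_{i\in V}f_i(u_i)\ \ge\ \sum_{i\in V}f_i(w_V)+\sum_{i\in V}z_i(u_i-w_V)\ \ge\ \sum_{i\in V}f_i(w_V).$$

Summing over the groups of the last model, all of which are closed, shows that its loss is at most that of $u$. Since that model is isotonic, it solves (1). ∎
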